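# A Short Proof of the Probabilistic Guarantees for Neural Network Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Klabjan (2021) showed that a wide network with independent random weights stays uniformly close to its original form after magnitude-based or random pruning. We give a short, self-contained proof of all three of their theorems, which cover fully-connected networks (FCNs) and convolutional networks (CNNs). The deepest ingredient of the original argument is Latała's bound on the norm of a random matrix. We prove the only case that is needed from a single pointwise inequality for the trace of an inverse matrix, capped at one. Each theorem then follows from a bound on the expected error and Markov's inequality. All constants are explicit, and several hypotheses turn out to be unnecessary.

## 1 Introduction

Pruning sets some weights of a network to zero in order to save memory and computation. The two most basic rules remove the weights of smallest magnitude, or remove weights at random. Qian and Klabjan (2021) analyzed both rules for a target network with independent weights. They proved that about $D^{1-\alpha}$ of the $D$ weights in each inner layer can be removed at the cost of a uniform error $\epsilon$, with probability $1-\delta$, once the width exceeds a polynomial in $1/\epsilon$ and $1/\delta$. They also gave a counterpart for random filter pruning of CNNs.

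Their proofs draw on five tools:

- the inequality of Latała (2005);
- a tail bound for the norm of a sub-Gaussian matrix;
- moment formulas for order statistics;
- a Chernoff estimate for balls in bins;
- the Fourier description of the singular values of a convolution.

These are combined in an induction over layers that tracks two norms and two failure probabilities.

In this work we prove the same theorems without these tools. We need only the inequalities of Markov, Chebyshev and Jensen, the splitting property of the Poisson distribution, and the formula for the inverse of a rank-one update. Two observations make this possible. First, both pruning rules reduce to matrices whose independent entries share one bound on their fourth moments, so Latała's inequality for general variance profiles is not required. Second, the norm of such a matrix can be bounded in about half a page (Lemma 1).

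Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the theorems for FCNs and CNNs and compare them with the original statements. Section 6 concludes. Appendix A proves four lemmas, and Appendix B derives the theorems from them.

## 2 Literature Review

**Theoretical Study of Neural Network Pruning.** The setting and the three results are due to Qian and Klabjan (2021), as is the plan of controlling the operator norm of the removed weights. Guha, Dubey and Huo (2023) treat a randomized magnitude rule for Gaussian weights, again through Latała's inequality. El Cheairi, Gamarnik and Mazumder (2025) remove a constant fraction of the weights without assuming independence, but for a different algorithm and an average loss. Bounding the change in a network's output by products of operator norms is standard (Neyshabur et al., 2018).

**Norms of Random Matrices.** Up to its constant, the statement of Lemma 1 is a known special case of the theorem of Latała (2005). The shortest proof of that theorem known to us goes through van Handel (2017). It uses the Slepian–Fernique comparison and Gaussian concentration, followed by symmetrization.

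Our proof belongs to the barrier method of Batson, Spielman and Srivastava (2012), from which we take the trace potential and its rank-one update. Srivastava and Vershynin (2013) adapted that method to random rows, and their result covers independent entries with $4+\varepsilon$ moments. Chafaï and Tikhomirov (2018) reached the sharp asymptotic edge for i.i.d. entries with four moments. Webb and Lynch-Davies (2026) obtained sharp tails for sub-Gaussian rows.

In these three works the barrier moves by a random amount chosen to keep the potential small, and much of the effort goes into estimating that amount. We move the barrier by a constant and cap the potential, which makes it a supermartingale. We have not seen this variant elsewhere.

**Comparison Arguments.** Lemma 2 is a form of the classical contraction principle (see Ledoux and Talagrand, 1991). Lemma 3 uses the familiar device of making the number of draws Poisson, at the price of a factor two for monotone quantities (see Mitzenmacher and Upfal, 2005, Chapter 5). We include both proofs.

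## 3 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\circ$ for the entrywise product, and $[n]=\{1,\dots,n\}$. The target network has depth $l\ge3$ and the form
$$
F(x)=W_l^*\,\sigma_{l-1}\big(W_{l-1}^*\cdots\sigma_1(W_1^*x)\big).
$$
Each activation $\sigma_k$ is $L_k$-Lipschitz with $\sigma_k(0)=0$, and we put $\Lambda=L_1\cdots L_{l-1}$. The pruned network $f$ has weights $W_k=M_k\circ W_k^*$ for 0–1 masks $M_k$. The outer layers are kept, so $W_1=W_1^*$ and $W_l=W_l^*$.

*Magnitude-based pruning of $r$ entries* sets the $r$ entries of smallest absolute value to zero. *Random pruning of $r$ entries* draws $r$ positions uniformly with replacement and sets those entries to zero. As in Qian and Klabjan (2021), all weights and all draws are mutually independent.

## 4 Pruning Fully-connected Neural Networks

Here $W_k^*\in\mathbb R^{d_k\times d_{k-1}}$. Let $D_k=d_kd_{k-1}$, $n_k=\max\{d_k,d_{k-1}\}$ and $d=\min\{d_1,\dots,d_{l-1}\}$. The error is
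$$
\mathcal E=\sup_{\|x\|\le1}\|f(x)-F(x)\|.
$$
Throughout this section, $\alpha\in(0,1)$ and $\epsilon,\delta>0$.

### 4.1 Magnitude-based Pruning of FCN

**Theorem 1.** *Suppose that the entries of each $W_k^*$ are uniform on $[-K/\sqrt{n_k},K/\sqrt{n_k}]$. Obtain $f$ by magnitude-based pruning of $\lfloor D_k^{1-\alpha}\rfloor$ entries in each layer $1<k<l$. Then*
$$
\mathbb E\,\mathcal E\le(l-2)\Lambda(8K)^l\,d^{-2\alpha}.\tag{1}
$$
*In particular, $\mathcal E\le\epsilon$ with probability at least $1-\delta$ whenever*
$$
d\ge\max\left\{\Big(\frac{\Lambda(8K)^{l-1}}{\epsilon}\Big)^{1/\alpha},\ \Big(\frac{8K(l-2)}{\delta}\Big)^{1/\alpha}\right\}.\tag{2}
$$

This contains Theorem 1 of Qian and Klabjan. Their width condition has two terms of the form (2) and two further terms, and they also assume $d\ge\max\{d_0,d_l\}$.

### 4.2 Random Pruning of FCN

**Theorem 2.** *Suppose that the entries of each $W_k^*$ have mean zero and fourth moments at most $K_2/n_k^2$, and put $\kappa=8K_2^{1/4}$. Obtain $f$ by random pruning of $\lfloor D_k^{1-\alpha}\rfloor$ entries in each layer $1<k<l$. Then*
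$$
\mathbb E\,\mathcal E\le3(l-2)\Lambda\kappa^l\,d^{-\alpha/2}.\tag{3}
$$
*In particular, if $d\ge(\Lambda\kappa^{l-1}/\epsilon)^{4/\alpha}$, then*
$$
\mathbb P(\mathcal E\le\epsilon)\ge1-3\kappa(l-2)d^{-\alpha/4}.\tag{4}
$$
*This is at least $1-\delta$ if also $d\ge(3\kappa(l-2)/\delta)^{4/\alpha}$.*

Theorem 2 of Qian and Klabjan has the same exponent $4/\alpha$. It further restricts $\alpha$ and $d$, assumes $\mathbb P(\|W_k^*\|\le N_k)\ge1-\delta_k$, and uses a number $\delta_0\le\delta$ in place of $\delta$ in the width condition. Its success probability is
$$
(1-d^{-1/3})^{2(l-2)}(1-\delta_l)\Big[1-(l-2)c_2d^{-\alpha/4}-\sum_{i<l}(l-i)\delta_i\Big].\tag{5}
$$
The bound (4) implies this guarantee with $c_2=3\kappa$. Their constant in the condition on $\epsilon$ is expressed through the $N_k$, and the remark in Appendix B.1 recovers that form too.

### 4.3 Further Discussions and Proof Outlines

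We change $F$ into $f$ one layer at a time. Each change costs a product of operator norms with one factor per layer. The factors are independent, so we need only the expected norms of $W_k^*$, $W_k$ and $W_k^*-W_k$.

For random pruning, a Poisson number of draws makes the entries of the mask independent. The removed weights then form a matrix with independent entries whose fourth moments have shrunk by a factor of order $D_k^{-\alpha}$. There is no need to count the removed entries in each row and column.

For magnitude-based pruning, the matrix of removed weights has dependent entries, so a norm bound for independent entries does not apply to it directly. The mask, however, does not depend on the signs. After conditioning on the magnitudes, we compare this matrix with a matrix of independent signs multiplied by the pruning threshold.

## 5 Pruning Convolutional Neural Networks

We use the model of Qian and Klabjan, with stride one and wrap-around padding, so the input and all feature maps have the same size $p\times p$. The input has $d_0$ channels and the hidden layers have $d_1=\dots=d_{l-1}=d$ channels. The activation is $L$-Lipschitz and vanishes at zero.

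Layer $k<l$ is given by a tensor $\mathcal F^{(k)}\in\mathbb R^{d\times d_{k-1}\times q\times q}$ with $q\le p$. Let $P_{ij}$ be the permutation matrix that shifts a $p\times p$ image cyclically by $(i-1,j-1)$. The definition of convolution then reads
$$
W_k^*=\sum_{i,j\in[q]}\mathcal F^{(k)}_{:,:,i,j}\otimes P_{ij}.\tag{6}
$$
The last layer $W_l^*\in\mathbb R^{d_l\times p^2d}$ is fully connected. Random pruning of $r$ filters draws $r$ pairs $(s,t)\in[d]^2$ uniformly with replacement and sets $\mathcal F^{(k)}_{s,t,:,:}$ to zero. The error is now measured on the unit cube:
$$
\mathcal E_\square=\sup_{x\in[0,1]^{p^2d_0}}\|f(x)-F(x)\|.
$$

**Theorem 3.** *Suppose that $d\ge\max\{d_0,d_l\}$, and that the entries of all $\mathcal F^{(k)}$ and of $W_l^*$ have mean zero and fourth moments at most $K_2/(p^4d^2)$. Put $\kappa=8K_2^{1/4}$ and $C_3=\kappa\max\{1,3\kappa\}$. Let $0<\alpha\le2$, and obtain $f$ by random pruning of $\lfloor d^{2-\alpha}\rfloor$ filters in each layer $1<k<l$. Then*
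$$
\mathbb E\,\mathcal E_\square\le3\kappa(l-2)L^{l-1}p\sqrt d\,\Big(\frac{\kappa q^2}{p}\Big)^{l-1}d^{-\alpha/4}.\tag{7}
$$
*In particular, for $\beta_1\in(0,1)$ and $\beta_2\in(0,\alpha/4)$, with probability at least $1-C_3q^2/p^{1-\beta_1}$,*
$$
\mathcal E_\square\le p^{-\beta_1}L^{l-1}p\sqrt d\,\Big[p^{-\beta_1}\big(p^{-\beta_1}+d^{-\beta_2}\big)^{l-2}-p^{-(l-1)\beta_1}\Big].\tag{8}
$$

Theorem 3 of Qian and Klabjan asserts (8) for a smaller range of $\alpha$, with probability at least
$$
(1-d^{-1/3})^{2(l-2)}\Big[1-(l-2)C_4\frac{q^2}{p}d^{\beta_2-\alpha/4}-\frac{l^2-l-2}{2}\,\frac{C_3q^2}{p^{1-\beta_1}}-\frac{C_5}{p^{1-\beta_1}}\Big]
$$
for some positive constants $C_3,C_4,C_5$. Since $(l^2-l-2)/2\ge2$, our statement implies theirs.

Their proof uses the estimate $\mathbb P(\|W_l^*\|\le p^{-\beta_1})\ge1-C_5/p^{1-\beta_1}$. This can fail for large $p$, because with entries $\pm1/(p\sqrt d)$ every row of $W_l^*$ has norm one. Our proof needs only $\mathbb E\|W_l^*\|\le\kappa$, so their conclusion stands.

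## 6 Discussion and Future Works

All three pruning guarantees come from one elementary norm estimate and a product of expectations. Lemma 1 does not recover Latała's inequality for general variance profiles, and it would be interesting to know whether a capped potential can do so. Its proof uses independence within a row only through the three moment bounds in (10) and (11). It may therefore be a useful starting point for networks in which the incoming weights of a neuron are correlated.

## A Supporting Lemmas

The first lemma is the only random matrix estimate that we need.

**Lemma 1.** *Let $X$ be an $m\times n$ matrix with independent mean-zero entries such that $\mathbb EX_{ij}^4\le\mu^4$, where $\mu>0$. Then $\mathbb E\|X\|\le8\mu\sqrt{\max\{m,n\}}$.*

*Proof.* By scaling, take $\mu=1$. Then also $\mathbb EX_{ij}^2\le1$. For a symmetric $n\times n$ matrix $B$, define
$$
\Psi(B)=\begin{cases}\min\{1,\,4\operatorname{tr}B^{-1}\}&\text{if $B$ is positive definite},\\1&\text{otherwise.}\end{cases}
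$$
We claim that for each fixed $B$ and each row $a^T$ of $X$,
$$
\mathbb E\,\Psi(B+10I-aa^T)\le\Psi(B).\tag{9}
$$

This is trivial if $\Psi(B)=1$, so suppose that $B$ is positive definite and $\operatorname{tr}B^{-1}<1/4$. Put $G=(B+10I)^{-1}$ and $Q=a^TGa$. The coordinates of $a$ are independent with mean zero, so
$$
\mathbb EQ\le\operatorname{tr}G<\tfrac14,\qquad\mathbb E\|Ga\|^2\le\operatorname{tr}G^2,\tag{10}
$$
$$
\operatorname{Var}Q=\sum_iG_{ii}^2\operatorname{Var}(a_i^2)+2\sum_{i\ne j}G_{ij}^2\,\mathbb Ea_i^2\,\mathbb Ea_j^2\le2\operatorname{tr}G^2.\tag{11}
$$
For every value of $a$ we have
$$
\Psi(G^{-1}-aa^T)\le4\operatorname{tr}G+8\|Ga\|^2+16(Q-\mathbb EQ)^2.\tag{12}
$$
Indeed, if $Q>1/2$, the last term alone exceeds one. If $Q\le1/2$, direct multiplication verifies the Sherman–Morrison identity
$$
(G^{-1}-aa^T)^{-1}=G+\frac{Gaa^TG}{1-Q},
$$
and this matrix is positive definite with trace at most $\operatorname{tr}G+2\|Ga\|^2$.

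By (10) and (11), the right side of (12) has expectation at most $4\operatorname{tr}(G+10G^2)$. This is at most $4\operatorname{tr}B^{-1}$, because $\frac1{\lambda+10}+\frac{10}{(\lambda+10)^2}\le\frac1\lambda$ for each eigenvalue $\lambda>0$ of $B$. Thus (9) holds.

Now start from $B=t^2I$ with $t>0$, and apply (9) to the $m$ rows in turn, each time conditioning on the earlier rows. We obtain
$$
\mathbb P\big(\|X\|^2\ge10m+t^2\big)\le\mathbb E\,\Psi\big((t^2+10m)I-X^TX\big)\le\Psi(t^2I)=\min\{1,4n/t^2\}.
$$
Since $(\sqrt{10m}+t)^2\ge10m+t^2$, integration gives
$$
\mathbb E\|X\|\le\sqrt{10m}+\int_0^\infty\min\{1,4n/t^2\}\,dt=\sqrt{10m}+4\sqrt n\le8\sqrt{\max\{m,n\}}.\qquad\blacksquare
$$

The next two lemmas describe the effect of a mask on the expected norm.

**Lemma 2.** *Let $X$ have independent mean-zero entries, and let $A$ be a fixed matrix of the same size with entries in $[0,\tau]$. Then $\mathbb E\|A\circ X\|\le\tau\,\mathbb E\|X\|$.*

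*Proof.* By scaling, take $\tau=1$. The left side is convex in $A$, so it suffices to treat 0–1 matrices $A$. In that case $A\circ X$ is the conditional expectation of $X$ given the entries at which $A$ equals one, and Jensen's inequality applies. $\blacksquare$

**Lemma 3.** *Let $X$ be as in Lemma 1 and put $b=8\mu\sqrt{\max\{m,n\}}$. Obtain $X'$ from $X$ by random pruning of $r\ge1$ entries. Then*
$$
\mathbb E\|X'\|\le b\qquad\text{and}\qquad\mathbb E\|X-X'\|\le3\Big(\frac r{mn}\Big)^{1/4}b.
$$

*Proof.* The first bound follows from Lemmas 1 and 2 after conditioning on the draws.

For the second, continue drawing indefinitely, and let $Z_s$ be the indicator matrix of the positions hit by the first $s$ draws. Thus $X-X'=Z_r\circ X$. For $s\ge r$ we have $Z_r\circ X=Z_r\circ(Z_s\circ X)$, so Lemma 2, conditionally on the draws, gives $\mathbb E\|Z_r\circ X\|\le\mathbb E\|Z_s\circ X\|$.

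Let $N$ be an independent Poisson variable with mean $2r$. By Chebyshev's inequality, $\mathbb P(N<r)\le2r/(r+1)^2\le1/2$. Hence
$$
\mathbb E\|Z_r\circ X\|\le2\,\mathbb E\|Z_N\circ X\|.
$$
After $N$ draws, the numbers of hits at the $mn$ positions are independent Poisson variables with mean $2r/(mn)$. So $Z_N\circ X$ has independent mean-zero entries with fourth moments at most $2r\mu^4/(mn)$. Lemma 1 gives $\mathbb E\|Z_N\circ X\|\le(2r/(mn))^{1/4}b$, and $2\cdot2^{1/4}<3$. $\blacksquare$

The last lemma passes from the layers to the network.

**Lemma 4.** *For every input $x$,*
$$
\|f(x)-F(x)\|\le\Lambda\|x\|\sum_{k=2}^{l-1}\Big(\prod_{j<k}\|W_j\|\Big)\|W_k^*-W_k\|\Big(\prod_{j>k}\|W_j^*\|\Big).\tag{13}
$$
*Suppose also that for all $k$ we have $\mathbb E\|W_k^*\|\le b_k$, $\mathbb E\|W_k\|\le b_k$ and $\mathbb E\|W_k^*-W_k\|\le\eta b_k$. Then for every $\rho>0$,*
$$
\mathbb E\sup_{\|x\|\le\rho}\|f(x)-F(x)\|\le(l-2)\Lambda\rho\,\eta\,b_1\cdots b_l.
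$$

*Proof.* Let $f_k$ use the pruned weights in layers $1,\dots,k$ and the original weights afterwards, so that $f_1=F$ and $f_{l-1}=f$. The networks $f_k$ and $f_{k-1}$ feed the same vector into layer $k$. Its norm is at most $\|x\|\prod_{j<k}L_j\|W_j\|$, because $\sigma_j(0)=0$. After multiplying it by $W_k$ and $W_k^*$ respectively, they apply the same map, whose Lipschitz constant is at most $\prod_{j>k}L_{j-1}\|W_j^*\|$. Summing over $k$ gives (13).

The pairs $(W_k^*,W_k)$ are independent across layers, so the expectation of each product in (13) factors. $\blacksquare$

## B Proofs

### B.1 Proof of Theorem 2

Apply Lemmas 1 and 3 to $W_k^*$ with $\mu=K_2^{1/4}/\sqrt{n_k}$, so that $b=\kappa$. For $1<k<l$, the number $r=\lfloor D_k^{1-\alpha}\rfloor$ satisfies $r/D_k\le D_k^{-\alpha}\le d^{-2\alpha}$. Lemma 4 therefore applies with $b_k=\kappa$, $\eta=3d^{-\alpha/2}$ and $\rho=1$, which proves (3). By Markov's inequality,
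$$
\mathbb P(\mathcal E>\epsilon)\le\frac{\Lambda\kappa^{l-1}d^{-\alpha/4}}{\epsilon}\cdot3\kappa(l-2)d^{-\alpha/4}.
$$
The two width conditions bound the two factors by $1$ and $\delta$ respectively. $\blacksquare$

*Remark.* Suppose, as Qian and Klabjan do, that $\mathbb P(\|W_k^*\|\le N_k)\ge1-\delta_k$ with $N_k\ge1$. Consider the event that $\|W_k^*\|\le N_k$ and $\|W_k^*-W_k\|\le d^{-\alpha/4}$ for all $k$. By Markov's inequality, a union bound and the independence of the last layer, its probability is at least
$$
(1-\delta_l)\Big[1-3\kappa(l-2)d^{-\alpha/4}-\sum_{k<l}\delta_k\Big],
$$
and hence at least (5) with $c_2=3\kappa$. On this event $\|W_1\|\le N_1$ and $\|W_j\|\le2N_j$ for all $j$, so (13) gives $\mathcal E\le(2^{l-2}-1)\Lambda N_1\cdots N_l\,d^{-\alpha/4}$. This is exactly their constant.

### B.2 Proof of Theorem 1

Fix $k$ and put $h=K/\sqrt{n_k}$. The signs of the entries of $W_k^*$ form a matrix $R$ of independent uniform signs, independent of the magnitudes. Lemma 1 gives $\mathbb E\|R\|\le8\sqrt{n_k}$.

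Ties have probability zero, so the mask is a function of the magnitudes. Given the magnitudes, both $W_k^*$ and $W_k$ therefore have the form $A\circ R$, with $A$ fixed and with entries in $[0,h]$. By Lemma 2, their expected norms are at most $8h\sqrt{n_k}=8K$.

For $1<k<l$, let $r=\lfloor D_k^{1-\alpha}\rfloor$ and let $\tau$ be the $r$-th smallest magnitude. The matrix $W_k^*-W_k$ has the same form, now with the entries of $A$ in $[0,\tau]$. Hence
$$
\mathbb E\|W_k^*-W_k\|\le8\sqrt{n_k}\,\mathbb E\tau=8K\,\mathbb E[\tau/h].
$$
The quantity $\mathbb E[\tau/h]$ is the probability that one more uniform point of $[0,h]$ falls below $\tau$, that is, ranks among the lowest $r$ of $D_k+1$ points. By symmetry it equals $r/(D_k+1)\le d^{-2\alpha}$.

Lemma 4 with $b_k=8K$, $\eta=d^{-2\alpha}$ and $\rho=1$ proves (1). Under (2), the right side of (1) is at most $\epsilon\delta$, and Markov's inequality finishes the proof. $\blacksquare$

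### B.3 Proof of Theorem 3

Put $\mu=K_2^{1/4}/(p\sqrt d)$. The larger dimension of each slice $\mathcal F^{(k)}_{:,:,i,j}$ is $d$, and that of $W_l^*$ is $p^2d$. By Lemma 1, their expected norms are at most $\kappa/p$ and $\kappa$ respectively.

For $1<k<l$, filter pruning acts on each $d\times d$ slice as random pruning of $\lfloor d^{2-\alpha}\rfloor$ entries. By Lemma 3, the retained and removed parts of a slice have expected norms at most $\kappa/p$ and $3d^{-\alpha/4}\kappa/p$.

Since $P_{ij}$ is orthogonal, $\|A\otimes P_{ij}\|=\|A\|$ for every matrix $A$. The triangle inequality in (6) thus shows that Lemma 4 applies with
$$
b_k=\kappa q^2/p\quad(k<l),\qquad b_l=\kappa,\qquad\eta=3d^{-\alpha/4}.
$$
The unit cube lies in the ball of radius $\rho=p\sqrt d$, which proves (7).

Let $T$ be the right side of (8), and put $u=p^{-\beta_1}$, $v=d^{-\beta_2}$ and $\theta=\kappa q^2/p^{1-\beta_1}$. By the binomial theorem,
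$$
T=L^{l-1}p\sqrt d\;u^2\big[(u+v)^{l-2}-u^{l-2}\big]\ge(l-2)L^{l-1}p\sqrt d\;u^{l-1}v.
$$
Markov's inequality and (7) give
$$
\mathbb P(\mathcal E_\square>T)\le3\kappa\,\theta^{l-1}d^{\beta_2-\alpha/4}\le3\kappa\,\theta^{l-1}.
$$
If $\theta\le1$, this is at most $3\kappa\theta$. If $\theta>1$, the probability is trivially at most $\theta$. In both cases it is at most $\max\{1,3\kappa\}\,\theta=C_3q^2/p^{1-\beta_1}$. $\blacksquare$
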